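\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf The Total Duality Gap of an Infinite Run Is $\widetilde\Theta(d^{3/4})$}
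\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Cai et al.\ showed that a Lipschitz convex function on $\R^d$ can be minimized with total
suboptimality $O(d)$ over an infinite run, and later work lowered this to the optimal $O(\sqrt d)$.
We determine how far that guarantee extends to convex--concave games, where each query is charged
its duality gap. Every deterministic first-order learner can be made to pay
$\Omega(d^{3/4}/\ln^{9/4}d)$, and there is one that pays $O((d\ln d)^{3/4})$ however long it runs.
The lower bound uses an adversary that resists for up to about $d^{5/4}$ rounds, long after the
queries span the space. The upper bound removes the horizon with a variant of the self-normalized
metric of Cai et al.
\end{abstract}

\section{Introduction}\label{sec:intro}

A program learns a two-player game by playing both sides, and every version of it is put to work as
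soon as it is made. Each version can be exploited to some extent by an opponent who knows the game
perfectly. The owner cares about the last version, but pays for the weaknesses of all of them. How
large must the total be?

Let $Z=X\times Y\subseteq R\Ball$ be a known product of nonempty compact convex sets, where $\Ball$
is the unit ball of $\R^d$ and $d\ge2$.

\smallskip
\noindent\textit{Learning a game at the price of its duality gap.} An $L$-Lipschitz function
$f:Z\to\R$, convex in $x$ and concave in $y$, is hidden. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item the learner, who knows $L$, plays a pair $p_t=(x_t,y_t)\in Z$;
\item an oracle returns $f(p_t)$ and a vector $F_t=(g_t^x,-g_t^y)$ of norm at most $L$, where
      $g_t^x$ is a subgradient of $f(\cdot,y_t)$ at $x_t$ and $g_t^y$ is a supergradient of
      $f(x_t,\cdot)$ at $y_t$.
\end{enumerate}
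\smallskip

The learner is charged the \emph{total duality gap}
\[
  \Gap_T:=\sum_{t\le T}G(p_t),\qquad G(x,y):=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y)\ \ge\ 0,
\]
whose terms it does not observe. When $Y$ is a single point, $\Gap_T$ is the total suboptimality of
convex minimization. Cai et al.\ \cite[Section~4]{Cai26} bounded that quantity by $O(dLR)$ for all
$T$ at once. We ask whether games admit a bound uniform in $T$, and if so how it must grow with $d$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Method & Total & Uniform in $T$\\
\midrule
Minimization & Variable metric \cite{Cai26} & $O(d)$ & yes\\
 & Revocable variable metric \cite{Gupta26,Zhou26} & $O(\sqrt d)$ & yes\\
 & Lower bound \cite{NY} & $\Omega(\sqrt d)$ & ---\\
\midrule
Games & Subgradient steps, then the average \cite{NY} & $O(T^{2/3})$ & no\\
 & Cutting planes, then the certified point \cite{NOR,JLSW} & $O(d\ln(dT))$ & no\\
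 & \textbf{This paper} (Theorem~\ref{thm:upper}) & $O((d\ln d)^{3/4})$ & \textbf{yes}\\
 & \textbf{Lower bound} (Theorem~\ref{thm:lower}) & $\Omega(d^{3/4}/\ln^{9/4}d)$ & ---\\
\bottomrule
\end{tabular}
\caption{Deterministic learners, with $L=R=1$. The first two rules for games run a solver for a
while and play its output in all remaining rounds.}
\label{tab:main}
\end{table}

\paragraph{History.} The bound of \cite{Cai26} comes from the cutting-plane game of Gollapudi et
al.\ \cite{GGKMPS}, which underlies online inverse linear optimization. Sakaue \cite{Sakaue26}
reached the optimal order $\sqrt d$ for inverse optimization. Gupta et al.\ \cite{Gupta26} reached
it deterministically in the cutting-plane game, and Zhou \cite{Zhou26} did so with quadratic work
per round. Through the reduction of \cite{Cai26}, the last two results give total suboptimality
$O(\sqrt d\,LR)$. This is optimal, since each of the first $d/2$ queries can be made to cost
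$\Omega(LR/\sqrt d)$ \cite{NY}.

If only the final output is judged, nonsmooth games are about as easy as minimization. A gap of
$\eps LR$ takes $O(\eps^{-2})$ subgradient steps \cite{NY}, or $O(d\ln(d/\eps))$ cuts together with
an accuracy certificate \cite{NOR,JLSW}. In both cases the output is an average of queries that may
each be poor. The sum of the gaps has been studied for time-varying games \cite{ZZLZ,VB26} and for
matrix games with noisy feedback \cite{AAW26}. For smooth games, the last-iterate rate of Cai and
Zheng \cite{CZ23} makes it $O(\ln T)$. For nonsmooth games we know of no published upper bound
uniform in $T$, and of no published lower bound above the $\sqrt d$ inherited from minimization
(Table~\ref{tab:main}).

\paragraph{What the cutting-plane game controls.} For $p=(x,y)$ and $u=(x',y')$ put
$\Delta(p,u)=f(x,y')-f(x',y)$. This is convex in $p$ and changes sign when $p$ and $u$ are
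exchanged. Moreover
\begin{equation}\label{eq:delta}
  G(p)=\max_{u\in Z}\Delta(p,u),\qquad \ip{F_t}{p_t-u}\ \ge\ \Delta(p_t,u).
\end{equation}
Fix a saddle point $\wstar$, so that $G(\wstar)=0$. Then
$\ip{F_t}{p_t-\wstar}\ge\Delta(p_t,\wstar)\ge0$, so every answer is a halfspace containing $\wstar$.
A learner for the cutting-plane game therefore controls $\sum_t\Delta(p_t,\wstar)$, the loss against
an opponent who stays at equilibrium. That can say nothing about the gap. For $f(x,y)=xy$ on
$[-1,1]^2$ we have $\Delta(p,\wstar)=0$ everywhere, while $G(x,y)=|x|+|y|$.

\subsection{Our Results}\label{sec:results}

The main result is that the $\sqrt d$ guarantee fails for games, by a polynomial factor.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all large $d$ and with $Z$ a product of two balls, every
deterministic learner has a game and an oracle on which
\[
  \Gap_T\ \ge\ c\,LR\,\frac{d^{3/4}}{\ln^{9/4}d}\qquad\text{for all }T\ge d^{5/4}.
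\]
This amount is paid before the learner first plays a pair of gap less than $LR/\sqrt d$.
\end{theorem}

The learner sees exact values and subgradients, and has unlimited time and memory. The bound
therefore also covers learners that read only directions, as that of \cite{Cai26} does. The exponent
$3/4$ cannot be raised.

\begin{theorem}\label{thm:upper}
There is a deterministic learner with $\Gap_T=O\bigl(LR\,(d\ln d)^{3/4}\bigr)$ for every $T$, every
game and every oracle.
\end{theorem}

Thus the finiteness proved in \cite{Cai26} survives the passage to games, and so does the bound
$O(d)$. The later improvement to $\sqrt d$ does not.

\paragraph{The adversary.} The game has $m^2$ stages, met in order. Each stage hides a direction in
which the maximizer could punish the learner, and this direction is handed out in random
\emph{pieces}. A query that puts weight $\theta$ on the newest piece receives a piece of
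\emph{length} $\lambda=\max(\theta,1/m)$, and has gap of order at least $\lambda/m$. A stage ends
after length $m^2$. The learner may hurry or go slowly, but it pays order $m^3$ either way.

\paragraph{Analysis idea.} A slow learner collects $m^5$ pieces. Making them orthogonal, as the
classical adversary \cite{NY} would, takes $m^5$ dimensions. We fit them into about $m^4$, which
raises two difficulties.

First, a new piece is correlated with old queries, and could contradict the answers already given.
We tilt each piece against the query that produced it, by an amount that decreases with time. At
that query, no later piece is then better for the minimizer.

Second, old pieces are correlated with later punishing directions. A minimizer free to combine old
pieces could add up these correlations and escape. We allow it only mixtures of the combinations
that the oracle has actually returned. New combinations are built on old ones, adaptively, but a
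dyadic decomposition of time shows that the errors grow by only a logarithmic factor.

\paragraph{The algorithm.} We run a center-of-gravity method for a Gaussian measure, and stop to
test the gap whenever the center has moved by about $\gamma$. Up to logarithms, the $d$ cuts cost
$\gamma$ each and the $\gamma^{-2}$ tests cost $1/\gamma$ each. The two totals balance at
$\gamma=d^{-1/4}$. Once the gap is polynomially small, a variable-metric method plays all remaining
rounds at total cost $O(1)$.

\paragraph{These ideas elsewhere.} Nearly orthogonal random vectors hide information from many
queries in the lower bounds for parallel optimization \cite{Nem94,BJLLS}. Chains of hidden
coordinates are standard for bilinear games \cite{OX21}, and our dyadic decomposition is the one
behind the Rademacher--Menshov inequality. On the algorithmic side, our test is a
projection--proximal step in the manner of Solodov and Svaiter \cite{SS99}, stated through the
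certificates of \cite{NOR}. Related steps supply deep cuts in \cite{AFSZ}. Gaussian centroids were
used to limit movement in \cite{BKLLS}, and discarding the thin directions of a cut follows the
cylindrification of \cite{LPV}. Lemma~\ref{lem:vm} is the argument of \cite{Cai26} with different
exponents; a smaller trace power also appears in \cite{Zhou26}.

\section{The Lower Bound}\label{sec:lower}

Fix an integer $m\ge2$ and a dimension $D\ge Cm^4\ln^3m$, where $C$ is a large absolute constant.
Let $X$ and $Y$ be the unit ball of $\R^D$. Fix a deterministic learner, and let it play the origin
after any history that no game produces. Section~\ref{sec:adv} describes a randomized adversary, and
Section~\ref{sec:orth} fixes a good outcome of its coins. Section~\ref{sec:cons} shows that its
answers then come from a single game, and Section~\ref{sec:gap} bounds the gaps in that game.

\subsection{The adversary}\label{sec:adv}

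Put $N=m^2$, $\delta=1/(12m^2)$ and $h=\lceil\log_2m^5\rceil$.

Round $t$ will receive a length $\lambda_t\in[1/m,1]$, a unit vector $\xi_t$ and a piece
$v_t\in\R^D$. For a set $J$ of rounds write
\[
  \lambda(J)=\sum_{t\in J}\lambda_t,\qquad Q_J=\sum_{t\in J}\sqrt{\lambda_t}\,\xi_t .
\]
Consecutive rounds are grouped into \emph{blocks}, each ending as soon as its length reaches $1$. A
block thus has at most $m$ rounds and length in $[1,2)$. A \emph{stage} consists of $N$ consecutive
blocks. The construction ends after $N$ stages $J_1,\dots,J_N$, at a round $n\le m^5$. Let $S_t$ be
the span of the vectors $Q_B$ over the blocks $B$ finished before round $t$. Let $q_t$ be the sum of
$\sqrt{\lambda_s}\,\xi_s$ over the rounds $s<t$ in the block of $t$.

A \emph{dyadic interval} is a set $\{i2^l+1,\dots,(i+1)2^l\}\subseteq\{1,\dots,2^h\}$. The left and
right halves $(I,I')$ of a dyadic interval are \emph{siblings}. For any rounds $s<t$ there is
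exactly one pair of siblings with $s\in I$ and $t\in I'$.

The minimizer will choose nonnegative weights $\mu=(\mu_s)$ on the rounds, of total at most $1$.
Write $\mu(J)$ for the weight of $J$, $\mu|_J$ for the restriction to $J$, and $\one_t$ for unit
weight on round $t$. Put
\[
  g(\mu)=\sum_s\mu_sv_s,\qquad b_k(\mu)=\frac{1-\mu(J_1\cup\dots\cup J_k)}{m}\quad(0\le k\le N).
\]
At the end of stage $k$ the adversary will draw a unit vector $a_k$ orthogonal to
$a_1,\dots,a_{k-1}$. These vectors tie the weights to $x$ through the penalties
\[
  \pi_k(x,\mu)=\dist\Bigl(\bigl(\ip{a_j}{x}-b_j(\mu)\bigr)_{1\le j\le k},\ [-\delta,\delta]^k\Bigr),
  \qquad \pi_0=0,
\]
where the distance is Euclidean. Each $\pi_k$ is jointly convex and is $1$-Lipschitz in $x$, and
$\pi_k\ge\pi_{k-1}$.

\begin{quote}
\textbf{Adversary.} In round $t$, belonging to stage $k$, on the query $(x_t,y_t)$:
\begin{enumerate}
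\item Write the component of $y_t$ orthogonal to $S_t$ as $\rho_te_t$, with $\rho_t\ge0$ and $e_t$ a
unit vector ($e_t=0$ if $\rho_t=0$). Put $\kappa_t=\frac14(1-t/m^5)$.
\item Let $\cM_t=\conv(\mu^1,\dots,\mu^{t-1},\one_t)$ and
\[
  \varphi_t(x)=\min_{\mu\in\cM_t}\Bigl\{\sum_{s<t}\mu_s\ip{v_s}{y_t}-\mu_t\kappa_t\rho_t
  +\pi_{k-1}(x,\mu)\Bigr\}.
\]
Let $\mu^t$ attain the minimum for $x=x_t$, let $\theta_t$ be its weight on round $t$, and put
$\lambda_t=\max(\theta_t,1/m)$.
\item Draw $\xi_t$ uniformly from the unit vectors orthogonal to all of the following: $S_t$; $q_t$;
the $e_s$ with $t-m^4\le s\le t$; and $g(\mu^t|_{I\cap[1,t)})$ for each dyadic $I\ni t$. Put
\[
  v_t=\xi_t/\sqrt{\lambda_t}-\kappa_te_t .
\]
\item Return the value $\varphi_t(x_t)$, a subgradient $g^x_t$ of $\varphi_t$ at $x_t$, and
$g_t^y=g(\mu^t)$.
\item If stage $k$ has ended, draw $a_k$ uniformly from the unit vectors orthogonal to
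$a_1,\dots,a_{k-1}$.
\end{enumerate}
\end{quote}

Step 3 imposes at most $2m^4+h+3$ linear conditions, and step 5 fewer than $N$. So every draw is
from a subspace of dimension at least $D/2$. We record three consequences of step 3:
\begin{equation}\label{eq:basic}
  v_t\perp S_t,\qquad \|q_t\|\le1,\qquad
  \|Q_J\|^2=\lambda(J)\ \text{ for every union $J$ of blocks}.
\end{equation}
The last two hold because each new summand is orthogonal to the sum before it.

Let $\cP_t=\conv(0,\mu^1,\dots,\mu^t)$ and $\cP=\cP_n$. The game is
\begin{equation}\label{eq:game}
  f(x,y)=\min_{\mu\in\cP}\ \bigl\{\ip{g(\mu)}{y}+\pi_N(x,\mu)\bigr\}.
\end{equation}
It is concave in $y$, being a minimum of affine functions. It is convex in $x$, being a partial
minimum of a jointly convex function over a convex set; the same applies to $\varphi_t$. Both $f$
and $\varphi_t$ are $1$-Lipschitz in $x$.

Each $\mu^t$ has total weight $1$ and has the form $(1-\theta_t)\bar\mu+\theta_t\one_t$ with
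$\bar\mu\in\cP_{t-1}$. Induction over the later rounds therefore gives
\begin{equation}\label{eq:inherit}
  \mu|_{[1,t]}\in\cP_t\qquad\text{for all $\mu\in\cP$ and $0\le t\le n$}.
\end{equation}

\subsection{Nearly orthogonal pieces}\label{sec:orth}

A single piece can have norm about $\sqrt m$. The combinations in $\cP$ are much shorter.

\begin{lemma}[Norm bound]\label{lem:norm}
For every $\mu\in\cP$ and every dyadic $I$, $\ \|g(\mu|_I)\|^2\le2\mu(I)$. In particular
$\|g(\mu)\|\le\sqrt2$, and $f$ is $\sqrt3$-Lipschitz.
\end{lemma}

\begin{proof}
The weights satisfying the inequality form a convex set containing $0$. So it suffices to treat
$\mu^t=(1-\theta_t)\bar\mu+\theta_t\one_t$, assuming the claim for $\bar\mu\in\cP_{t-1}$. If
$t\notin I$, this follows from the same convexity. If $t\in I$, then $\xi_t$ is orthogonal to
$(1-\theta_t)g(\bar\mu|_I)$ and to $e_t$. Since $\lambda_t\ge\theta_t$,
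\begin{align*}
  \|g(\mu^t|_I)\|^2
  &=\bigl\|(1-\theta_t)g(\bar\mu|_I)-\theta_t\kappa_te_t\bigr\|^2+\theta_t^2/\lambda_t\\
  &\le2(1-\theta_t)\bar\mu(I)+\theta_t\kappa_t^2+\theta_t\ \le\ 2\mu^t(I).\qedhere
\end{align*}
\end{proof}

Let $\mathcal J$ consist of the $N$ stages and the whole run $[n]=\{1,\dots,n\}$.

\begin{lemma}[A good outcome]\label{lem:good}
With positive probability, all of the following hold.
\begin{enumerate}
\itemsep0pt
\item[(a)] $|\ip{a_k}{x_t}|\le\delta$ whenever $t\in J_1\cup\dots\cup J_k$.
\item[(b)] $|\ip{\xi_t}{e_s}|\le\delta$ whenever $s\le t$.
\item[(c)] For all siblings $(I,I')$, all $J\in\mathcal J$ and all $\mu\in\cP$,
\[
  \bigl|\ip{g(\mu|_I)}{Q_{I'\cap J}}\bigr|\ \le\ \frac{\delta}{h}\sqrt{\mu(I)\,\lambda(I'\cap J)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\delta/(2h)$ and $p_0=2e^{-Dr^2/4}$. A uniform unit vector $\xi$ in a subspace of dimension
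at least $D/2$ satisfies $\E e^{\ip{\xi}{z}}\le e^{\|z\|^2/D}$ for every fixed $z$. In (a) and (b),
the second vector is determined before the first is drawn. Hence each of these inequalities fails
with probability at most $p_0$.

In (c), the left side is convex in $\mu|_I$ and the right side is concave. By \eqref{eq:inherit},
$\mu|_I$ is a convex combination of $0$ and the $\mu^j|_I$ with $j\in I$. So it is enough to treat
$\mu=\mu^j$ for $j\in I$. Condition on the history up to the end of $I$, and let $z$ be the unit
vector along $g(\mu^j|_I)$. (If that vector is zero, or the construction has ended, there is nothing
to prove.) Both $\lambda_t$ and the membership of $t$ in $J$ are determined before $\xi_t$ is drawn.
Taking conditional expectations round by round gives, for every real $\alpha$,
\[
  \E\exp\bigl(\alpha\ip{z}{Q_{I'\cap J}}-\alpha^2\lambda(I'\cap J)/D\bigr)\le1 .
\]
For fixed $V>0$, Markov's inequality with $\alpha=\pm Dr/(2\sqrt V)$ yields
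\[
  \Pr\bigl[\lambda(I'\cap J)\le V\ \text{ and }\ |\ip{z}{Q_{I'\cap J}}|>r\sqrt V\bigr]\le p_0 .
\]
Exclude these events for $V=2^i/m$, $0\le i\le h+1$. A nonzero $\lambda(I'\cap J)$ lies in
$[1/m,2m^4]$, hence in $[V/2,V]$ for one such $V$. So
$|\ip{z}{Q_{I'\cap J}}|\le r\sqrt{2\lambda(I'\cap J)}$, and Lemma~\ref{lem:norm} gives (c).

We have excluded $m^{O(1)}$ events. Each has probability at most
$p_0=2\exp(-D/(2304\,m^4h^2))$, so their total is below $1$ when $C$ is large.
\end{proof}

From now on, fix an outcome satisfying Lemma~\ref{lem:good}. This fixes the game \eqref{eq:game}.

\subsection{Consistency of the answers}\label{sec:cons}

\begin{lemma}[Consistency]\label{lem:cons}
For every $t\le n$, the adversary's answer is a legal answer for $f$ at $p_t$ with $L=\sqrt3$, and
$\mu^t$ attains the minimum in \eqref{eq:game} at $p_t$.
\end{lemma}

\begin{proof}
We first show that, against $y_t$, no later piece is better for the minimizer than $v_t$:
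\begin{equation}\label{eq:later}
  \ip{v_s}{y_t}\ \ge\ \ip{v_t}{y_t}=-\kappa_t\rho_t\qquad\text{for all }s\ge t .
\end{equation}
Since $v_s\perp S_s\supseteq S_t$, we have $\ip{v_s}{y_t}=\rho_t\ip{v_s}{e_t}$. For $s=t$ this is
$-\kappa_t\rho_t$. In general it is at least $-\rho_t\bigl(\sqrt m\,|\ip{\xi_s}{e_t}|+\kappa_s\bigr)$.
If $s-t\le m^4$, then $\xi_s\perp e_t$ and $\kappa_s\le\kappa_t$. Otherwise
$\kappa_t-\kappa_s\ge1/(4m)\ge\sqrt m\,\delta$, and Lemma~\ref{lem:good}(b) applies. This proves
\eqref{eq:later}. In particular, the objective defining $\varphi_t$ equals
$\ip{g(\mu)}{y_t}+\pi_{k-1}(x,\mu)$, where $k$ is the stage of $t$.

Given $\mu\in\cP$, move all later weight, and all unused weight, to round $t$:
\[
  \mu'=\mu|_{[1,t)}+\bigl(1-\mu([1,t))\bigr)\one_t .
\]
Then $\mu'\in\cM_t$ by \eqref{eq:inherit}. Also $\ip{g(\mu')}{y_t}\le\ip{g(\mu)}{y_t}$, by
\eqref{eq:later} and $-\kappa_t\rho_t\le0$. Finally $b_j(\mu')=b_j(\mu)$ for $j<k$, so
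$\pi_{k-1}(x,\mu')\le\pi_N(x,\mu)$. Therefore
\begin{equation}\label{eq:below}
  f(x,y_t)\ \ge\ \varphi_t(x)\ \ge\ \varphi_t(x_t)+\ip{g_t^x}{x-x_t}\qquad\text{for all }x.
\end{equation}
For $j\ge k$ we have $b_j(\mu^t)=0$, and $|\ip{a_j}{x_t}|\le\delta$ by Lemma~\ref{lem:good}(a). Thus
$\pi_N(x_t,\mu^t)=\pi_{k-1}(x_t,\mu^t)$, and choosing $\mu=\mu^t$ in \eqref{eq:game} gives
\begin{equation}\label{eq:above}
  f(x_t,y)\ \le\ \varphi_t(x_t)+\ip{g_t^y}{y-y_t}\qquad\text{for all }y.
\end{equation}
Together, \eqref{eq:below} and \eqref{eq:above} show that $f(p_t)=\varphi_t(x_t)$, that $\mu^t$
attains this value, and that $g_t^x$ and $g_t^y$ are a subgradient and a supergradient. Their norms
are at most $1$ and $\sqrt2$.
\end{proof}

\subsection{The gap bound}\label{sec:gap}

For $J\in\mathcal J$ let $u_J=Q_J/\sqrt{\lambda(J)}$, a unit vector by \eqref{eq:basic}. This is the
direction that punishes weight placed on $J$.

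\begin{lemma}[Punishing directions]\label{lem:punish}
For every $J\in\mathcal J$ and every $\mu\in\cP$,
\[
  \ip{g(\mu)}{u_J}\ \ge\ \frac{3\mu(J)}{4\sqrt{\lambda(J)}}-\delta .
\]
\end{lemma}

\begin{proof}
Split the pairs (round of $\mu$, round of $J$) according to their order:
\[
  \ip{g(\mu)}{Q_J}=\sum_s\mu_s\ip{v_s}{Q_{J\cap[1,s]}}
  +\sum_{\text{siblings }(I,I')}\ip{g(\mu|_I)}{Q_{I'\cap J}} .
\]
In the first sum, blocks finished before $s$ contribute nothing, because $v_s\perp S_s$. So the
inner product vanishes for $s\notin J$. For $s\in J$ it equals
\[
  \ip{v_s}{q_s+\sqrt{\lambda_s}\,\xi_s}=1-\kappa_s\ip{e_s}{q_s}\ \ge\ \tfrac34 .
\]
In the second sum, the sibling pairs of any one size are disjoint. By Lemma~\ref{lem:good}(c) and
Cauchy--Schwarz, they contribute at most $(\delta/h)\sqrt{\lambda(J)}$ in absolute value. There are
$h$ sizes. Dividing by $\sqrt{\lambda(J)}$ gives the claim.
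\end{proof}

\begin{lemma}[Price of a round]\label{lem:price}
For every $t\le n$, $\ G(p_t)\ge\dfrac1{4m^2}$ and $G(p_t)\ge\dfrac{\lambda_t}{6m}$.
\end{lemma}

\begin{proof}
Write $G=G(p_t)$ and $\pi(\mu)=\pi_N(x_t,\mu)$. For $\mu\in\cP$, the point
$\sum_{j=1}^Nb_j(\mu)a_j$ has norm at most $1$ and zero penalty. Hence
$\min_{x\in X}f(x,y_t)\le\ip{g(\mu)}{y_t}$. Taking $\mu=0$, and then $\mu=\mu^t$ with
Lemma~\ref{lem:cons}, we get
\begin{equation}\label{eq:two}
  G\ \ge\ \max_{y\in Y}f(x_t,y),\qquad G\ \ge\ f(p_t)-\ip{g(\mu^t)}{y_t}=\pi(\mu^t).
\end{equation}
We also use, for $1\le j\le N$, the inequality
\begin{equation}\label{eq:coord}
  |\ip{a_j}{x_t}-b_j(\mu)|\ \le\ \pi(\mu)+\delta .
\end{equation}

First let the maximizer play $u_{[n]}$. We have $\lambda([n])\le2m^4$ and $3/(4\sqrt2)\ge1/2$. By
\eqref{eq:coord} and Lemma~\ref{lem:good}(a), $\pi(\mu)\ge b_N(\mu)-2\delta$. So
Lemma~\ref{lem:punish} gives
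\[
  G\ \ge\ \min_{\mu\in\cP}\Bigl\{\frac{\mu([n])}{2m^2}+\frac{1-\mu([n])}{m}\Bigr\}-3\delta
  \ \ge\ \frac1{2m^2}-3\delta\ =\ \frac1{4m^2}\ =\ 3\delta .
\]

Now let the maximizer play $u_{J_k}$, where $k$ is the stage of $t$. For every $\mu$ we have
$\mu(J_k)/m=b_{k-1}(\mu)-b_k(\mu)$. By \eqref{eq:coord},
$|b_j(\mu)-b_j(\mu^t)|\le\pi(\mu)+\pi(\mu^t)+2\delta$ for $j\ge1$, and this is trivial for $j=0$.
As $\mu^t(J_k)\ge\theta_t$, it follows that
\[
  \frac{\mu(J_k)}{2m}\ \ge\ \frac{\theta_t}{2m}-\pi(\mu)-\pi(\mu^t)-2\delta .
\]
Since $\lambda(J_k)\le2m^2$, Lemma~\ref{lem:punish} and \eqref{eq:two} give
\[
  G\ \ge\ \min_{\mu\in\cP}\Bigl\{\frac{\mu(J_k)}{2m}-\delta+\pi(\mu)\Bigr\}
  \ \ge\ \frac{\theta_t}{2m}-\pi(\mu^t)-3\delta\ \ge\ \frac{\theta_t}{2m}-2G .
\]
So $G\ge\theta_t/(6m)$. With $G\ge1/(4m^2)$, this gives $G\ge\lambda_t/(6m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
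Let $D=\lfloor d/2\rfloor$, and let $m$ be the largest integer with $Cm^4\ln^3m\le D$. Here
$L=\sqrt3$ and $R=\sqrt2$; other values follow by scaling. The learner is deterministic, so by
Lemma~\ref{lem:cons} the constructed run is its run on the fixed game $f$ with a legal oracle. By
Lemma~\ref{lem:price},
\[
  \Gap_n\ \ge\ \frac{\lambda([n])}{6m}\ \ge\ \frac{m^3}{6}\ =\ \Omega\bigl(d^{3/4}/\ln^{9/4}d\bigr).
\]
Moreover $n\le m^5\le d^{5/4}$, and for large $d$ each of these rounds has gap at least
$1/(4m^2)\ge LR/\sqrt d$.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

We prove Theorem~\ref{thm:upper}. By scaling, take $R=1$ and $L=1/2$. Then $G$ is $1$-Lipschitz and
$0\le G\le1$. The \emph{cost} of a set of rounds is the sum of their gaps. Section~\ref{sec:test}
builds a test for the gap, Section~\ref{sec:warm} reaches a polynomially small gap, and
Section~\ref{sec:tail} plays the rest of the run. The notation of Section~\ref{sec:lower} is no
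longer in use.

\subsection{Testing a point}\label{sec:test}

Let $\Pi$ be the Euclidean projection onto $Z$, and extend $G$ to $\R^d$ by $G(p)=G(\Pi p)$. To
\emph{probe} $p\in\R^d$, play $\Pi p$, receive $F$, and put $g=F+\nu/2$. Here $\nu$ is the unit
vector along $p-\Pi p$, or $0$ if $p\in Z$; this way of handling constraints is from \cite{CO18}.
The probe costs $G(p)$, and $\|g\|\le1$. For $u\in Z$ we have $\ip{\nu}{p-u}\ge\|p-\Pi p\|$, so
$\ip{g}{p-u}\ge\ip{F}{\Pi p-u}$.

A \emph{certificate} $\ell$ is a convex combination of the affine functions
$u\mapsto\ip{g_i}{p_i-u}$ given by some probes. Its \emph{base point} $\bar p$ is the same
combination of the points $\Pi p_i$. By \eqref{eq:delta} and the convexity and antisymmetry of
$\Delta$,
\begin{equation}\label{eq:cert}
  G(\bar p)\le\max_{\Ball}\ell,\qquad\qquad \ell(u)\ge-G(u)\quad\text{for all }u\in Z .
\end{equation}

We use Gr\"unbaum's inequality in the following form \cite[Lemma~5.12]{LV07}. A halfspace whose
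boundary passes through the centroid of a log-concave density has at most a $1-1/e$ fraction of the
mass. The next lemma turns small mass into a certificate.

\begin{lemma}[Localization]\label{lem:loc}
Let $B$ be a ball of radius $r$, let $0<\eps\le2r$, and let $\ell_1,\dots,\ell_k$ be certificates.
Either some convex combination $\ell$ of them has $\max_B\ell\le\eps$, or the set
$\{u\in B:\min_i\ell_i(u)\ge0\}$ contains a ball of radius $\eps/2$.
\end{lemma}

\begin{proof}
If there is no such $\ell$, the minimax theorem gives $u\in B$ with $\ell_i(u)>\eps$ for all $i$.
The ball $u+\frac{\eps}{2r}(B-u)$ lies in $B$ and within distance $\eps$ of $u$, and each $\ell_i$
is $1$-Lipschitz.
\end{proof}

\begin{quote}
\textbf{Test$(c,\gamma)$}, for $\|c\|\le3$ and $0<\gamma\le1$. Let $B=c+\gamma\Ball$. Alternate
between probes of two methods on $B$: projected subgradient descent with steps $\gamma/\sqrt i$, and
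the center-of-gravity method. Stop when some certificate $\ell$ made of these probes has
\[
  \max_B\ell=\ell(c)+\gamma\|\nabla\ell\|\ \le\ \tfrac{\gamma}{2}\max(\gamma,\|\nabla\ell\|).
\]
The test \emph{passes} if $\|\nabla\ell\|\le\gamma$. Otherwise it \emph{fails}, with direction
$v=\nabla\ell/\|\nabla\ell\|$.
\end{quote}

\begin{lemma}[The test]\label{lem:test}
\leavevmode
\begin{enumerate}
\itemsep0pt
\item[(a)] If the test passes, then $G(c)\le6\gamma$.
\item[(b)] If it fails, then every $u$ with $\ell(u)\ge0$ has $\ip{v}{u-c}\ge\gamma/2$, and every
$u\in Z$ has $\ip{v}{u-c}\ge\gamma/2-G(u)/\gamma$.
\item[(c)] The test stops, and its cost is $O\bigl(\min\{1/\gamma,\ d\sqrt{\gamma+G(c)}\}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any certificate made of probes in $B$ has its base point within $\gamma$ of $\Pi c$. So
\eqref{eq:cert} gives
\begin{equation}\label{eq:local}
  G(c)\ \le\ \gamma+\ell(c)+4\|\nabla\ell\| .
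\end{equation}
On a pass $\ell(c)\le\gamma^2/2$, which proves (a). On a failure
$\ell(c)\le-\frac\gamma2\|\nabla\ell\|$, so $\ell(u)\le\|\nabla\ell\|\,(\ip{v}{u-c}-\gamma/2)$ for
all $u$. With \eqref{eq:cert} and $\|\nabla\ell\|>\gamma$, this proves (b).

For (c), put $\beta=\max(\gamma,G(c)/6)\le1$. Any certificate with $\max_B\ell\le\gamma\beta/2$
stops the test. This is clear if $\beta=\gamma$, and otherwise \eqref{eq:local} forces
$\|\nabla\ell\|\ge\beta$. After $k$ steps of subgradient descent, the uniform combination has
$\max_B\ell\le3\gamma/\sqrt k$ \cite{Zink03}. So $O(\beta^{-2})$ probes suffice. By Gr\"unbaum's
inequality and Lemma~\ref{lem:loc}, $O(d\ln(4/\beta))$ probes suffice as well. Each probe costs at
most $G(c)+\gamma\le7\beta$, and $\beta\ln(4/\beta)=O(\sqrt\beta)$.
\end{proof}

\subsection{Reaching a small gap}\label{sec:warm}

Fix $\eps\in(0,1/2]$. Put $\Lambda=d\ln(2/\eps)$ and $\gamma=\Lambda^{-1/4}$, and let
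$M(K)=\int_Ke^{-\Lambda\|u\|^2}du$. Centroids in this subsection are taken with respect to $M$.

\begin{quote}
\textbf{Phase one.} Keep a list of certificates, initially empty, and let $K$ be the set of points
of $\Ball$ at which all of them are nonnegative. If some convex combination of the list is at most
$\eps$ on $\Ball$, stop and output its base point. Otherwise let $c$ be the centroid of $K$.
\begin{itemize}
\itemsep0pt
\item If the most recent test passed, and its center is within $\gamma/2$ of $c$, probe $c$ and list
the resulting certificate.
\item In every other case run Test$(c,\gamma)$, and list its certificate if it fails.
\end{itemize}
Repeat.
\end{quote}

Tests are rare because the centroid cannot move far without a loss of mass.

\begin{lemma}[Movement]\label{lem:move}
If $K'\subseteq K$ are convex bodies with centroids $c'$ and $c$, then
$\Lambda\|c'-c\|^2\le\ln\bigl(M(K)/M(K')\bigr)$.
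\end{lemma}

\begin{proof}
Let $U$ have law $M$ conditioned on $K$. Every exponential tilt of this law is a Gaussian of
covariance $I/(2\Lambda)$ conditioned on a convex set. By the Brascamp--Lieb inequality \cite{BL76},
each tilt has covariance at most $I/(2\Lambda)$. These covariances are the Hessians of the
logarithmic moment generating function, so $\ln\E e^{\ip{z}{U-c}}\le\|z\|^2/(4\Lambda)$. By Jensen's
inequality on $K'$, the left side is at least $\ln(M(K')/M(K))+\ip{z}{c'-c}$. Take
$z=2\Lambda(c'-c)$.
\end{proof}

\begin{proposition}\label{prop:warm}
Phase one outputs a point of $Z$ with gap at most $\eps$, at cost $O(\Lambda^{3/4})$.
\end{proposition}

\begin{proof}
The bound on the gap is \eqref{eq:cert}. Until the phase stops, Lemma~\ref{lem:loc} gives
\[
  M(K)/M(\Ball)\ \ge\ e^{-\Lambda}(\eps/2)^d\ =\ e^{-2\Lambda}.
\]
A probe of the centroid with $g=0$ ends the phase, and any other multiplies $M(K)$ by at most
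$1-1/e$. So there are $O(\Lambda)$ probes outside tests. Each costs at most $7\gamma$, by
Lemma~\ref{lem:test}(a).

The centers of consecutive tests are at least $\gamma/2$ apart. After a pass this holds by the rule,
and after a failure by Lemma~\ref{lem:test}(b). By Lemma~\ref{lem:move}, the squares of these
distances sum to at most $2$. Hence there are at most $1+8/\gamma^2$ tests, each of cost
$O(1/\gamma)$. The total is $O(\gamma\Lambda+\gamma^{-3})=O(\Lambda^{3/4})$.
\end{proof}

Taking $\eps=1/T$ and then playing the output already gives $O((d\ln T)^{3/4})$. It remains to
remove $T$.

\subsection{The infinite tail}\label{sec:tail}

Put $q=1/16$ and $\tau=q/(2d)$. Start from $c_1=0$ and $H_1=I$. Given a unit vector $v_t$, update
\begin{equation}\label{eq:vm}
  s_t=\|v_t\|_{H_t^{-1}},\qquad H_{t+1}=H_t+\tau s_t^{q-2}v_tv_t^{\top},\qquad
  c_{t+1}=c_t+\tau s_t^{q-1}H_{t+1}^{-1}v_t,
\end{equation}
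where $\|z\|_H^2=z^\top Hz$. With $q=1$ this has the form of the update in \cite{Cai26}. A smaller
$q$ makes a smaller power of $s_t$ summable.

\begin{lemma}[Variable metric]\label{lem:vm}
As long as $\ip{v_t}{\wstar-c_t}\ge0$ at every update, we have $\|c_t-\wstar\|_{H_t}\le2$ and
$\|c_t\|\le3$, and $\sum_ts_t^{1/8}=O(d^2)$.
\end{lemma}

\begin{proof}
Write $A=H_t^{-1}$ and $A'=H_{t+1}^{-1}$. Then $s_t\le1$, and the Sherman--Morrison formula gives
\[
  A-A'=\frac{\tau s_t^{q-2}}{1+\tau s_t^q}\,Av_tv_t^\top A .
\]
Klein's inequality \cite[Lemma~2.2]{Cai26} says that
$\tr\phi(A')\le\tr\phi(A)+\tr(\phi'(A)(A'-A))$ for concave differentiable $\phi$. Apply it to
$\phi(x)=x^{q/2}$, and then apply Jensen's inequality to $x^{1+q/2}$:
\[
  \tr A^{q/2}-\tr(A')^{q/2}\ \ge\ \frac{q\tau}{4}\,s_t^{q-2}\,v_t^\top A^{1+q/2}v_t
  \ \ge\ \frac{q\tau}{4}\,s_t^{2q}.
\]
The trace starts at $d$, so $\sum_ts_t^{2q}\le4d/(q\tau)=2/\tau^2=O(d^2)$.

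Let $D_t=\|c_t-\wstar\|_{H_t}$ and $r_t=\ip{v_t}{\wstar-c_t}$, so that $0\le r_t\le D_ts_t$.
Expanding the square,
\[
  D_{t+1}^2\ \le\ D_t^2+\tau s_t^{q-2}r_t^2-2\tau s_t^{q-1}r_t+\tau^2s_t^{2q}
  \ \le\ D_t^2+\tau s_t^{q-1}r_t(D_t-2)+\tau^2s_t^{2q}.
\]
Since $D_1\le1$, induction gives $D_t^2\le1+\tau^2\sum_is_i^{2q}\le3$. Finally $H_t\succeq I$ gives
$\|c_t\|\le3$.
\end{proof}

We feed this method one direction per \emph{cycle} of rounds, chosen so that the cost of the cycle
is controlled by $s_t$. To avoid paying much at a bad center $c_t$, we walk towards it from a good
point. Put $\eta=d^{-11}$ and $\eps_1=d^{-112}$. Cycle $t$ starts with an \emph{anchor} $a\in Z$ and
a known bound $\eps_t\in(0,\eps_1]$ on $G(a)$. To an eigenvector of $H_t$ with eigenvalue $\omega$
we assign the \emph{radius} $5/\sqrt\omega$.

\begin{quote}
\textbf{Phase two, cycle $t$.} Put $\gamma_t=\sqrt{2\eps_t}$; note that $\gamma_t\le\eta$.
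\begin{enumerate}
\item Go from $a$ to $c_t$ in $\lceil4/\eta\rceil$ equal steps. After each step run
Test$(\cdot,\gamma_t)$, and halt at the first failure. Let $b$ be the last point tested. If a test
failed, let $v$ be its direction and put $\sigma=\gamma_t$. Otherwise probe $b=c_t$, and put
$v=-g/\|g\|$ and $\sigma=0$. (If $g=0$, then $G(b)=0$; play $\Pi b$ forever.)
\item Let $\rho$ be the least radius exceeding $\sigma$. If $\rho\le\eta$, run Test$(b,\rho)$. If
this test is run and fails, replace $v$ by its direction, put $\sigma=\rho$, and repeat this step.
\item Remove from $v$ its components along the eigenvectors of radius at most $\sigma$. Normalize
the rest to get $v_t$, and apply \eqref{eq:vm}.
\item Put $\eps_{t+1}=\min(\eps_t,6\rho)$. If $6\rho<\eps_t$, make $\Pi b$ the anchor.
\end{enumerate}
\end{quote}

\begin{lemma}[One cycle]\label{lem:cycle}
Every cycle is well defined, has $\ip{v_t}{\wstar-c_t}\ge0$, and leaves an anchor of gap at most
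$\eps_{t+1}\le30s_t$. Its cost is
\[
  O\bigl(d\,\eta^{-1}\eps_t^{1/4}+d^2\min(\eta,s_t)^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Assume the claim for the earlier cycles, so that Lemma~\ref{lem:vm} applies to $c_t$. All test
centers then have norm at most $3$, and the steps of the walk have length at most $\eta$.

\emph{The direction.} From the end of step 1 on, we have
\begin{equation}\label{eq:deep}
  \ip{v}{\wstar-c_t}\ \ge\ \sigma/2 .
\end{equation}
For $\sigma=0$ this is \eqref{eq:cert}. Otherwise $v$ comes from a failed Test$(b,\sigma)$, and
Lemma~\ref{lem:test}(b) gives $\ip{v}{\wstar-b}\ge\sigma/2$. This settles the case $b=c_t$. If
$b\ne c_t$, then the walk failed, so $\sigma\ge\gamma_t$. The same lemma then gives
$\ip{v}{a-b}\ge\sigma/2-\eps_t/\sigma\ge0$. As $b-c_t$ is a positive multiple of $a-b$,
\eqref{eq:deep} follows.

Let $P$ project onto the eigenvectors of radius at most $\sigma$. Then
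\[
  \|P(\wstar-c_t)\|\ \le\ \tfrac{\sigma}{5}\|\wstar-c_t\|_{H_t}\ \le\ \tfrac{2\sigma}{5}.
\]
If $\sigma>0$, \eqref{eq:deep} now gives $\ip{(I-P)v}{\wstar-c_t}>0$. If $\sigma=0$, then $P=0$. In
both cases $(I-P)v\neq0$. So a radius exceeding $\sigma$ always exists, and $v_t$ is defined and
satisfies $\ip{v_t}{\wstar-c_t}\ge0$. For the final value of $\rho$, the vector $v_t$ is spanned by
eigenvectors of radius at least $\rho$. Hence $s_t\ge\rho/5$, and $\eps_{t+1}\le30s_t$.

\emph{The anchor.} If $\rho\le\eta$, then Test$(b,\rho)$ passed, so $G(b)\le6\rho$. This covers the
case $6\rho<\eps_t$, the only one in which the anchor changes.

\emph{The cost.} The point before $b$ on the walk is the anchor or passed its test. So
$G(b)\le6\gamma_t+\eta\le7\eta$. With the previous paragraph, $G(b)\le7\zeta$ for
$\zeta=\min(\eta,\rho)\le5\min(\eta,s_t)$. Step 2 runs at most $d$ tests at $b$, each with radius at
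most $\zeta$. By Lemma~\ref{lem:test}(c) they cost $O(d^2\sqrt\zeta)$ in all. In step 1, each passed
test costs $O(d\sqrt{\gamma_t})$, a failed test costs $O(d\sqrt{\gamma_t+\zeta})$, and the single
probe costs at most $6\gamma_t$. Adding these gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run phase one with $\eps=\eps_1$, at cost $O((d\ln d)^{3/4})$. Then run phase two forever, with the
output as the first anchor. We have $\min(\eta,s_t)^{1/2}\le\eta^{3/8}s_t^{1/8}$ and
$\eps_{t+1}^{1/4}\le\eps_1^{1/8}(30s_t)^{1/8}$. By Lemmas~\ref{lem:vm} and~\ref{lem:cycle}, all
cycles together cost
\[
  O\bigl(d^3\eta^{-1}\eps_1^{1/8}+d^4\eta^{3/8}\bigr)=O(1).\qedhere
\]
\end{proof}

\section{Further Properties}\label{sec:further}

\begin{remark}[The adversary must outlast the dimension]
Take $L=R=1$. A learner can make $T^{2/3}$ subgradient steps and then play their average, whose gap
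is $O(T^{-1/3})$. It pays $O(T^{2/3})$ in its first $T$ rounds. So a lower bound of $d^{3/4-o(1)}$
needs a horizon of at least $d^{9/8-o(1)}$. No adversary that uses up a fresh dimension in every
round can prove Theorem~\ref{thm:lower}. In minimization, by contrast, $d$ rounds already force the
full $\sqrt d$.
\end{remark}

\begin{remark}[Fast solvers make poor queries]
Take $L=R=1$ again. Cutting-plane methods find a pair of gap below $d^{-1/2}$ in $\widetilde O(d)$
rounds. By the last sentence of Theorem~\ref{thm:lower}, any deterministic method that fast has
average gap $\widetilde\Omega(d^{-1/4})$ over those rounds, in the worst case. Conversely, a method
whose average gap on the way is $\widetilde O(d^{-1/2})$ needs $\widetilde\Omega(d^{5/4})$ rounds.
\end{remark}

\begin{remark}[What remains open]
The two theorems differ by a factor $\ln^3d$. The learner of Theorem~\ref{thm:upper} uses exact
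centroids, and we make no claim about its running time. The game in Theorem~\ref{thm:lower} is built
from the learner's queries, so the proof does not cover a randomized learner facing a game fixed in
advance. For such learners the optimal total lies between $\Omega(\sqrt d)$ and
$O((d\ln d)^{3/4})$.
\end{remark}

\end{document}
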